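# Cahn–Ingold–Prelog Stereodescriptors Are PSPACE-Hard for a Fixed Molecular Hypergraph Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

A molecular hypergraph grammar (MHG) generates molecules that are valid by construction, and it records the geometry of a double bond by an E/Z label. Turning that label back into geometry is left to the Cahn–Ingold–Prelog (CIP) priority rules, the standard for naming stereoisomers. This paper proves that the step is PSPACE-hard. Deciding between E and Z, or between R and S, is PSPACE-hard already for hydrocarbons of bounded cutwidth, all generated by one fixed MHG. The proof uses only the first rule, on atomic numbers, so it applies to the full CIP system.

We also prove upper bounds for the three constitutional rules (1a, 1b and 2), formalized on Kekulé structures of bounded valence. For these rules the problem is PSPACE-complete, although ties between ligands can be detected in polynomial time. It is solvable in polynomial time if every ring system has treewidth two or logarithmically many rings.

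## 1 Introduction

Stereodescriptor assignment is the task of naming the spatial arrangement around a double bond or a tetrahedral atom. The attached groups, called ligands, are ranked by the CIP rules (Cahn et al., 1966; Prelog and Helmchen, 1982; Favre and Powell, 2013). A double bond is Z if the higher-ranked ligands at its two ends lie on the same side, and E otherwise. A tetrahedral atom is R or S according to the orientation of its four ranked ligands.

Molecular generation relies on this task. Kajino (2018) asks for a representation that is context-free, never produces an invalid molecule, and retains stereochemistry. His MHG meets the last requirement, for double bonds, by storing an E/Z label and recovering the geometry through the CIP rules.

The obstacle is that the rules are defined on a tree of all simple paths of the molecule, which can be exponentially large. RDKit, for example, lets the caller cap the number of comparisons, because its labeler can run for an impractically long time on symmetric cages. One might hope that a better algorithm avoids the tree. The hope is especially natural for the output of an MHG, which has bounded treewidth and so admits dynamic programming for most hard graph problems.

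Our main result is that no polynomial-time algorithm exists unless P = PSPACE, even for the output of one fixed MHG (Theorem 3 and Corollary 5). The hard molecules contain only carbon and hydrogen and have at most one double bond.

Our idea is to let a path through the molecule choose a truth assignment, which is read later when the path runs into itself. The technical work lies in two places. First, bonds are undirected, so most paths use the construction in unintended ways. We cancel all of these paths against each other by symmetries. Second, only boundedly many bonds may cross each cut, whereas the formula relates distant variables. We write two shifted copies of the assignment along two chains, so that the comparison made by the rules checks the distant relations.

We complement the lower bound with an algorithm for the constitutional rules (Theorem 4). Its running time is exponential only in the number of rings of a ring system of treewidth at least three.

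## 2 Preliminaries

A *molecular graph* is a connected simple graph $G$ with $n$ atoms, hydrogens included. Each atom has an atomic number and a positive mass, and each bond has order 1, 2 or 3. The bond orders at an atom sum to at most a fixed constant $\Delta$.

A *ring system* is a maximal 2-connected subgraph. Its *number of rings* is its number of bonds minus its number of atoms plus one. A graph has treewidth at most two exactly when it has no $K_4$ minor. It has *cutwidth* at most $\omega$ if its atoms can be ordered so that at most $\omega$ bonds leave each prefix. Cutwidth is an upper bound on treewidth.

A *local configuration* of a double bond says which neighbors lie on the same side. For a tetrahedral atom, it is an ordering of the four neighbors up to even permutations. This is the information supplied by coordinates or by a SMILES string.

In a *molecular hypergraph*, atoms are hyperedges and bonds are nodes. Every node lies in exactly two hyperedges, and every atom has its prescribed valence. An MHG is a hyperedge replacement grammar that generates only such hypergraphs (Kajino, 2018). A *parse sequence* lists the rules of a derivation.

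## 3 Hierarchical Digraph and Ligand Ranking

This section formalizes Rules 1a, 1b and 2 and isolates the two properties of Rule 1a that our lower bound uses.

### 3.1 Hierarchical Digraph

**Definition 1.** The *hierarchical digraph* of $G$ at an atom $r$ is a rooted tree. Its nodes are the simple paths $P=(v_0,\dots,v_d)$ with $v_0=r$, together with leaves called *duplicates*. For each neighbor $w$ of $v_d$, joined by a bond of order $b$, the node $P$ has the following children:

1. the path $Pw$ and $b-1$ duplicates of $w$, if $w\notin P$;
2. $b-1$ duplicates of $w$, if $w=v_{d-1}$;
3. $b$ duplicates of $w$, otherwise.

A path stands for its last atom, and a duplicate of $w$ stands for $w$. Each node $x$ has one label per rule.

- **Rule 1a.** $\ell_1(x)$ is the atomic number.
- **Rule 1b.** $\ell_2(x)=-j$ if $x$ duplicates the atom $v_j$ of its parent path. Otherwise $\ell_2(x)$ is minus the depth of $x$.
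- **Rule 2.** $\ell_3(x)$ is the mass, taken to be $0$ for a duplicate.

Like Kajino, we work with a Kekulé structure. We do not model IUPAC's averaging of atomic numbers over the Kekulé structures of unsaturated rings. Our hard molecules have no unsaturated ring.

### 3.2 Ranking and Descriptors

The rules are applied one after another. Each is applied to the whole ligand, from the nearest level outward.

**Definition 2.** Pad the tree with *phantom* nodes, whose labels are below all others, so that every node has $\Delta$ children. Recursively sort the children of each node by decreasing key. Let $W_{k,j}(x)$ be the word of labels $\ell_k$ found $j$ levels below $x$, read from left to right. The *key* of $x$ is
$$\big(W_{1,0}(x),\dots,W_{1,n}(x),\;W_{2,0}(x),\dots,W_{2,n}(x),\;W_{3,0}(x),\dots,W_{3,n}(x)\big).$$
Keys are compared lexicographically. The ligand of $r$ that starts at a neighbor $w$ is ranked by the key of the node $(r,w)$.

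The *assignment problem* takes a molecular graph and a double bond or tetrahedral atom with its local configuration. It asks whether the ranking yields the descriptor E, respectively R. If two of the ligands to be compared tie, the ranking yields no descriptor. The full CIP system then consults further rules.

Implementations may differ in how they order branches that are tied so far. To make the lower bound independent of such choices, we use only the following condition. Here $T|_d$ denotes the tree $T$ cut off below depth $d$ and labeled by atomic numbers alone.

**Condition 1.** For the trees $T,T'$ of two ligands and every $d$:

- **(A) Nearer levels come first.** If $T|_d\not\cong T'|_d$, then one ligand wins, and the winner depends only on the isomorphism types of $T|_d$ and $T'|_d$.
- **(B) Higher atomic numbers come first.** If, up to isomorphism, $T'|_d$ arises from $T|_d$ by increasing one or more labels at depth $d$, then $T'$ wins.

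Definition 2 satisfies this condition (Lemma 6). So does every system that extends it by further tie-breaking rules.

### 3.3 Ties

Rule 1b goes back to Custer (1986), and its purpose is to separate different ligands that Rule 1a confuses. We record the resulting characterization of ties without claiming it as new. A proof is in Appendix C.

**Proposition 2.** Let $w,w'$ be neighbors of $r$, lying in the components $C,C'$ of $G-r$. Their ligands tie under Definition 2 if and only if some isomorphism $G[C\cup\{r\}]\to G[C'\cup\{r\}]$ fixes $r$, maps $w$ to $w'$, and preserves atomic numbers, masses and bond orders. Hence ties can be detected in polynomial time.

The hardness proved next is therefore entirely in deciding which of two different ligands comes first.

## 4 Hydrocarbons That Encode a Quantified Formula

Let $\Psi=Q_1x_1\cdots Q_qx_q\,(\Gamma_1\wedge\dots\wedge\Gamma_m)$, where each $\Gamma_j$ is a clause of three literals. Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973). We translate $\Psi$ into two terms (Secs. 4.1 and 4.2) and then into a molecule (Sec. 4.3).

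### 4.1 Terms and Tests

A *literal* is a variable, a negated variable, or the constant $1$. A *term* is a literal, an ordered pair $(X,Y)$ of terms, or a multiset $\{X,Y\}$ or $\{X,Y,W\}$ of terms. Lists are nested pairs:
$$\langle X_1\rangle=X_1,\qquad \langle X_1,\dots,X_k\rangle=(X_k,\langle X_1,\dots,X_{k-1}\rangle).$$
The *value* $X[z]$ under an assignment $z$ is the nested object obtained by evaluating the literals. The *shape* of $X$ is obtained by erasing them. A *symmetry* of a shape is an automorphism of its syntax tree that respects the order within pairs.

**Two Shifted Lists.** For $j=0,\dots,m$, introduce a *row* of variables $x_{j,1},\dots,x_{j,q},s_j,s'_j$. The variable $x_{0,k}$ is $x_k$ and keeps its quantifier. All other variables are existential. List the variables row by row as $c_1,\dots,c_N$, and call them *public*.

Define two lists $U_0,U_1$ by appending the following items for $j=1,\dots,m$:
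$$\begin{aligned}
U_0:&\quad x_{j-1,1},\ \dots,\ x_{j-1,q},\ \{\text{the three literals of }\Gamma_j\text{ on row }j-1\},\\
U_1:&\quad x_{j,1},\ \dots,\ x_{j,q},\ \{1,s_j,s'_j\}.
\end{aligned}$$
The lists have the same shape. Let $\varphi(c)$ be the statement $U_0[c]=U_1[c]$. It forces each row to copy the $x$-variables of the previous row. The $j$-th pair of triples can be made equal exactly when $\Gamma_j$ is satisfied. Thus $\varphi$, quantified in the order $c_1,\dots,c_N$, is true if and only if $\Psi$ is.

**Tests.** We add *hidden* variables $t_0,\dots,t_N$ and $a_1,\dots,a_N$, and order all variables as
$$(z_1,\dots,z_M)=(t_0,\ a_1,c_1,t_1,\ \dots,\ a_N,c_N,t_N).$$

**Definition 3.** Let $y_1,\dots,y_k$ be distinct hidden variables, and let $X_0,X_1$ be terms of equal shape without hidden variables. Write $y^1=y$ and $y^0=\neg y$. For $e\in\{0,1\}^k$, put
$$Y_e=\langle y_1^{e_1},\dots,y_k^{e_k},X_{e_1\oplus\dots\oplus e_k}\rangle.$$
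For shorter words $e$, put $Y_e=\{Y_{e0},Y_{e1}\}$. Then $\mathsf{Test}(y_1,\dots,y_k;X_0,X_1)$ is $Y_e$ for the empty word $e$.

The value of a test reveals the parity $y_1\oplus\dots\oplus y_k$ when $X_0$ and $X_1$ have different values. Otherwise it reveals nothing about the hidden variables (Lemma 7).

### 4.2 Readers

If $c_i$ is universal, let $S_i^0=S_i^1=(t_{i-1},t_i)$. If $c_i$ is existential, let $S_i^0=(a_i,t_i)$ and $S_i^1=(t_{i-1},a_i,t_i)$. Define
$$\begin{aligned}
I_0&=\mathsf{Test}(t_0;\,c_1,\neg c_1),\\
J_i&=\langle c_i,\ \mathsf{Test}(S_i^0;\,1,c_i),\ \mathsf{Test}(S_i^1;\,1,\neg c_i)\rangle,\\
F&=\mathsf{Test}(t_N;\,U_0,U_1).
\end{aligned}$$
Let $I_1$ be $I_0$ with $t_0$ and $\neg t_0$ exchanged. The two *readers* are
$$\mathcal R_\beta=\langle I_\beta,J_1,\dots,J_N,F\rangle,\qquad \beta\in\{0,1\}.$$

**Definition 4.** A *response* is a map $\delta\colon\{0,1\}^M\to\{0,1\}^M$ whose $i$-th coordinate depends only on $z_1,\dots,z_{i-1}$, and which satisfies $\mathcal R_0[z]=\mathcal R_1[z\oplus\delta(z)]$ for all $z$.

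A response must flip $t_0$, and the tests pass this flip along $t_1,t_2,\dots$. At an existential variable $c_i$, the response can arrange that the flip survives for only one value of $c_i$. A flip that reaches $t_N$ is tolerated only if $\varphi(c)$ holds. As a result, a response exists exactly when $\Psi$ is true (Lemma 8).

### 4.3 The Molecule

**Stations.** We assign the parts of a reader to *stations* $0,\dots,N$.

- The variables $a_i,c_i,t_i$ have station $i$, and $t_0$ has station $0$.
- All nodes of $I_\beta$ have station $0$, and all nodes of $J_i$ have station $i$.
- In $U_0$ and $U_1$, an item that is a variable has that variable's station. A triple, with its leaves, has the station of the last variable of the row it reads.
- The nodes of $F$ outside $U_0,U_1$ have station $N$.
- Each pair forming one of the lists $\mathcal R_\beta,U_0,U_1$ has the station of its first component.

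Every station receives $O(1)$ nodes, and every variable occurs $O(1)$ times. Fix an absolute constant $\kappa$ that bounds both numbers.

We now describe a carbon skeleton $G_\beta$. All its bonds are single, and hydrogens fill the unused valences.

**Track.** A *segment* is a path of $2\kappa+1$ carbons, whose even-numbered atoms are its *slots*. For each variable $z_i$, take a segment called its *link*, followed by a *fork* atom. Two further segments, the *arms* of $z_i$ and $\neg z_i$, lead from the fork to a common *join* atom. Each join is bonded to the start of the next link.

The first link starts at an atom $\rho$, where one valence is left free. The last join is bonded to a *gate* atom that carries two methyl groups.

**Reader Tree.** Attach the syntax tree of $\mathcal R_\beta$ to the gate as follows.

- A multiset is a carbon bonded to its members.
- A pair is a carbon bonded directly to its second component. It is joined to its first component through an extra carbon that carries one methyl group.
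- A literal is a nonempty path of carbons, ending in a *probe*.

Choose the lengths of the literal paths so that all probes have the same distance $h=O(N)$ from $\rho$. The track, the gate and the reader tree form the *core*, which does not depend on $\beta$.

**Wires.** Give every occurrence of a literal its own slot, called its *port*. The port lies on the arm of that literal. For a constant at station $i$, it lies on the link of $t_i$.

Within a test, call the $i$-th literals of $Y_e$ and $Y_{e'}$ *partners* if $e$ and $e'$ differ exactly in position $i$. Partners are opposite literals of a hidden variable, and we give them equally numbered slots on its two arms. We use the same ports for both values of $\beta$, except that the two partners in $I_\beta$ exchange theirs.

Join every probe to its port by a *wire*, a new path of $L=h+3$ bonds. This completes $G_\beta$. Put $D=h+L+1$, so that
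$$D+1<2L. \tag{1}$$

**Ligands.** For $k\in\{0,1,2,3\}$, the ligand $\Lambda(\beta,k)$ starts with a CH group. This group is bonded to the atom $\rho$ of a fresh copy of $G_\beta$ and to an unbranched chain of $D+1$ carbons. The last carbon of the chain carries $k$ methyl groups.

We form two molecules.

- The alkene $\mathsf{Ene}(\Psi)$ has $\Lambda(0,1),\Lambda(1,0)$ at one end of a double bond and $\Lambda(0,0),\Lambda(1,1)$ at the other. The ligands $\Lambda(0,1)$ and $\Lambda(0,0)$ lie on the same side.
- The saturated hydrocarbon $\mathsf{Tet}(\Psi)$ has a central carbon with ligands $\Lambda(0,3),\Lambda(1,2),\Lambda(0,1),\Lambda(1,0)$. It is oriented so that this order of priority would give R.

**Theoretical Result.** Theorem 3 is our main result. It is proved in Appendix A.

**Theorem 3.** The hydrocarbons $\mathsf{Ene}(\Psi)$ and $\mathsf{Tet}(\Psi)$ can be constructed in polynomial time, together with atom orders of cutwidth at most an absolute constant $\omega$. Under every ranking that satisfies Condition 1, their descriptors are E and R if $\Psi$ is true, and Z and S if $\Psi$ is false.

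Hence E/Z assignment and R/S assignment are both PSPACE-hard on hydrocarbons of cutwidth at most $\omega$. For the ranking of Definition 2, both are PSPACE-complete.

## 5 Ranking Algorithm

Expanding the hierarchical digraph takes exponential space even for a chain of spiro-fused rings. Our algorithm instead shares work between paths that leave the same part of the molecule reachable.

**Definition 5.** For $P=(v_0,\dots,v_d)$ with $d\ge1$, let $C(P)$ be the component of $G-\{v_0,\dots,v_{d-1}\}$ containing $v_d$. Let $\partial C(P)$ be the set of its outside neighbors, all of which lie on $P$. The *state* of $P$ consists of $v_d$, the set $C(P)$, and the order in which $P$ visits $\partial C(P)$.

**Implementation.** Paths with the same state can have different labeled subtrees, because Rule 1b records when each atom of $\partial C(P)$ was visited. We therefore keep these times symbolic. For every two states and every level, we store the pairs of symbols that meet at equal positions, in order of first occurrence. Each list has polynomial length, and it locates the first difference for every choice of the visiting times.

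**Theoretical Result.** In a ring system of treewidth two, a state turns out to be determined by just two directed bonds. This gives the following bound, proved in Appendix B.

**Theorem 4.** Let $\mu$ be the largest number of rings in a ring system of $G$ of treewidth at least three, with $\mu=0$ if there is none. The ranking of Definition 2 can be computed in time $2^{O(\mu)}n^{O(1)}$. In particular, it can be computed in polynomial time for all molecular graphs of treewidth at most two.

## 6 Application to Molecular Hypergraph Grammar

One grammar generates all the molecules of Theorem 3. Each of its nonterminals is attached to at most $\omega$ open bonds. It records their labels and which of them come from a common atom.

A rule creates one carbon or hydrogen atom. The atom takes some open bonds, no two from a common atom, and enough new bonds to complete its valence. The remaining open bonds and the new bonds pass to a single nonterminal. If there are none, the derivation ends. The start symbol has no open bonds.

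There are finitely many such rules. Each keeps every bond in exactly two hyperedges and gives its atom the correct valence, so the rules form an MHG. An atom order of cutwidth at most $\omega$ translates directly into a parse sequence.

Now take the parse sequence of the graph of $\mathsf{Ene}(\Psi)$, with the label E on its double bond. By Theorem 3, the ligands $\Lambda(0,1)$ and $\Lambda(0,0)$ of the decoded molecule lie on the same side if and only if $\Psi$ is true. This proves the following.

**Corollary 5.** There is a fixed MHG for which the following problem is PSPACE-hard under every ranking that satisfies Condition 1: given a parse sequence of a hydrocarbon whose only double bond is labeled E, decide whether two given neighbors of that bond lie on the same side.

This is a worst-case statement about the representation. It makes no claim about the particular grammar that Kajino inferred from the ZINC data. It does suggest that a grammar should store local configurations, since geometry can then be decoded without ranking any ligands.

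## 7 Related Work

Schubert and Ugi (1979) examined whether the CIP rules are suitable for automatic use. Custer (1986) analyzed them mathematically. The closest algorithmic study is by Hanson et al. (2018), who cross-validated four implementations and proposed corrections to Rules 1b and 2. We are not aware of a published complexity lower bound for the assignment problem, or of a polynomial bound for all molecules of treewidth two.

Apart from its duplicates, the hierarchical digraph is the path tree of Godsil (1981). Comparing other succinctly described trees is known to be hard. Lohrey and Mathissen (2011) prove PSPACE-completeness of isomorphism for trees given by acyclic nondeterministic automata. Lohrey et al. (2015) prove PSPACE-hardness for non-linear tree grammars and give a polynomial-time canonization for linear ones. Those descriptions are directed, and their width is unrestricted. By contrast, bounded treewidth makes several PSPACE-complete games on simple paths tractable (Bodlaender, 1993).

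Several ingredients of our reduction are borrowed. The tests are conditional versions of the parity gadget of Cai et al. (1992). The existential step adapts the disjunction gadget for tree isomorphism (see Jenner et al., 2003), which is related to defender's forcing in bisimulation games (Jančar and Srba, 2008). Our contribution is to realize these ideas in an undirected hydrocarbon of bounded cutwidth and to make the outcome determine a descriptor.

## 8 Conclusion and Future Work

We have shown that assigning CIP descriptors is PSPACE-hard within the language of one MHG. For the constitutional rules, the problem is PSPACE-complete, and it is polynomial at treewidth two.

Three questions remain open. We did not optimize $\omega$, and we do not know the complexity at treewidth three. Our molecules are large abstract structures that need not be planar, so the planar case is also unresolved. Finally, our upper bounds do not cover the later CIP rules, which compare ligands that differ only in their own stereochemistry.

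## A Proof of Theorem 3

Let $T_\beta$ be the tree of $G_\beta$ entered through its free valence, with $\rho$ at depth $0$. The theorem follows from five lemmas. Lemma 6 concerns the ranking. Lemmas 7 and 8 connect the formula to responses, Lemma 9 connects responses to the trees, and Lemma 10 bounds the width.

**Lemma 6.** The ranking of Definition 2 satisfies Condition 1 and can be computed in polynomial space.

**Lemma 7.** Let $Y=\mathsf{Test}(y_1,\dots,y_k;X_0,X_1)$.

1. Suppose $z,z'$ agree on the public variables. Then $Y[z]=Y[z']$ if and only if $X_0[z]=X_1[z]$ or $y_1\oplus\dots\oplus y_k$ has the same value under $z$ and $z'$.
2. For any two partners in $Y$, some symmetry of the shape maps one to the other.

**Lemma 8.** A response exists if and only if $\Psi$ is true.

**Lemma 9.** If $T_0|_D\cong T_1|_D$, then a response exists. If a response exists, then $T_0|_{D+1}\cong T_1|_{D+1}$.

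**Lemma 10.** Both molecules have $O(N^2)$ atoms, and atom orders of cutwidth $O(1)$ can be computed in polynomial time.

*Proof of Lemma 6.* Sorting by keys also sorts by every prefix of the keys. By induction on $d$, the words $W_{1,0}(x),\dots,W_{1,d}(x)$ therefore depend only on the isomorphism type of the subtree at $x$ cut off below depth $d$. They also determine that type. This gives (A).

We prove (B) by induction on $d$, the case $d=0$ being clear. Group the children of the root by their words $W_{1,0},\dots,W_{1,d-2}$. Increasing labels at depth $d$ changes neither the groups nor their order. By induction, it decreases no child's word $W_{1,d-1}$ and increases at least one. So the sorted concatenation of these words decreases in no group and increases in some group. Hence the root's word $W_{1,d}$ increases, while its earlier words stay the same.

For the space bound, compare two keys by comparing the words $W_{k,j}$ in turn. For $j=0$, compare two labels. For $j>0$, sort the children of both nodes by recursive key comparisons, and then recursively compare the words $W_{k,j-1}$ of corresponding children. Two phantoms are declared equal at once. All nodes below depth $n$ are phantoms, so the recursion has depth $O(n)$. Each call stores $O(1)$ paths and counters. ∎

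*Proof of Lemma 7.* For $u\in\{0,1\}^k$, the map $e\mapsto e\oplus u$ is an automorphism of the complete binary tree of words. All terms $Y_e$ with $|e|=k$ have the same shape, so this map induces a symmetry. Taking $u$ to be a unit vector proves part 2.

For part 1, write $y(z)$ for the vector of values of $y_1,\dots,y_k$, and put $u=y(z)\oplus y(z')$. If $u$ has even parity or $X_0[z]=X_1[z]$, then $Y_e[z]=Y_{e\oplus u}[z']$ for all $e\in\{0,1\}^k$. Thus $Y[z]=Y[z']$.

Conversely, exactly one of the lists $Y_e[z]$ begins with $k$ ones, namely the one with $e=y(z)$. Its last item is $X_b[z]$, where $b$ is the parity of $y(z)$. If $X_0[z]\ne X_1[z]$, this item identifies $b$. ∎

*Proof of Lemma 8.* Write $\delta_y$ for the coordinate of $\delta(z)$ at the variable $y$. Lists are equal exactly when their items are equal. By Lemma 7, the equation $\mathcal R_0[z]=\mathcal R_1[z\oplus\delta(z)]$ is therefore equivalent to the following system:
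$$\begin{aligned}
&\delta_{c_i}=0\ \text{ for all } i, \qquad \delta_{t_0}=1,\\
&\delta_{t_i}=\delta_{t_{i-1}} &&\text{if $c_i$ is universal},\\
&\delta_{t_i}=\delta_{a_i}\oplus c_i\,\delta_{t_{i-1}} &&\text{if $c_i$ is existential},\\
&\varphi(c)\ \text{ or }\ \delta_{t_N}=0.
\end{aligned}\tag{2}$$

Suppose $\Psi$ is true. Let the functions $w_i(c_1,\dots,c_{i-1})$ be a winning strategy for the existential variables of $\varphi$. Put $\delta_{a_i}=0$ for universal $c_i$, and $\delta_{a_i}=\delta_{t_{i-1}}(1\oplus w_i)$ for existential $c_i$. Define the other coordinates by the first three lines of (2). Every coordinate then depends only on earlier variables. For existential $c_i$, we obtain
$$\delta_{t_i}=\delta_{t_{i-1}}(1\oplus w_i\oplus c_i).$$
So $\delta_{t_N}=1$ only if $c$ follows the strategy throughout, in which case $\varphi(c)$ holds. Thus $\delta$ is a response.

Conversely, let $\delta$ be a response, and set all hidden variables to $0$. Then $\delta_{a_i}$ is a function of $c_1,\dots,c_{i-1}$, so choosing $c_i=1\oplus\delta_{a_i}$ is a strategy for the existential variables. In every play that follows it, (2) gives $\delta_{t_i}=1$ for all $i$ by induction. The last line of (2) then gives $\varphi(c)$. ∎

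*Proof of Lemma 9.* For an assignment $z$, let $P_z$ be the path from $\rho$ to the gate that uses the arms of the true literals. These are all the simple paths from $\rho$ to the gate within the core. They have a common length $h_0<h<L$.

**Step 1: the subtree below $P_z$.** Apart from hydrogens and methyl groups, a continuation of $P_z$ descends the reader tree and follows a wire. It meets the port at depth $h+L=D-1$.

If the literal is true, the port lies on $P_z$ and appears as a childless duplicate. If the literal is false, the port lies on an unused arm. Its children are then one hydrogen and two carbons. These carbons are odd-numbered atoms of the arm, so each has two hydrogens and one carbon, possibly a duplicate, as children.

Thus, down to depth $D+1$, the subtree below a probe depends only on the truth value of its literal. The two possible subtrees already differ at depth $D$.

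The kinds of nodes in the reader tree can be recognized from the tree alone. A pair has a child that carries a methyl group, and this child marks its first component. A multiset has two or three carbon children, none carrying a methyl group. A literal is an unbranched carbon path down to depth $h$. Induction on terms now gives the following statement.

(∗) The subtrees below $P_z$ in $T_0$ and below $P_{z'}$ in $T_1$ are isomorphic down to depth $D$ if and only if $\mathcal R_0[z]=\mathcal R_1[z']$. The same holds for depth $D+1$.

**Step 2: from an isomorphism to a response.** The gate is the only atom of $G_\beta$ with two methyl groups. A path of length $h_0$ cannot have crossed a wire. So the nodes at depth $h_0$ with two methyl children are exactly the $P_z$.

An isomorphism $T_0|_D\to T_1|_D$ therefore maps each $P_z$ to $P_{\pi(z)}$ for some bijection $\pi$. It preserves the depths of common ancestors. Hence $z,z'$ agree in their first $i$ coordinates if and only if $\pi(z),\pi(z')$ do. It follows that $\pi(z)_i\oplus z_i$ depends only on $z_1,\dots,z_{i-1}$. By (∗), $\delta(z)=z\oplus\pi(z)$ is a response.

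**Step 3: from a response to an isomorphism.** Let $P$ be a simple path from $\rho$ that stays in the track or ends at the gate. It may turn back from a join along the unused arm. Suppose it has entered arms of the first $i$ variables. The arm entered first at each variable defines values $z_1,\dots,z_i$.

Let $\theta_P$ be the automorphism of the core that exchanges the two arms of each $z_j$ with $j\le i$ and $\delta_j=1$. By (2), only hidden variables are affected. Since partners have equally numbered slots, $\theta_P$ preserves the set of ports.

All one-atom extensions of $P$ along the track have the same automorphism, and it agrees with $\theta_P$ on $P$. At a fork, this holds because $\delta_{i+1}$ is determined by $z_1,\dots,z_i$. Therefore $P\mapsto\theta_P(P)$ is an automorphism of the tree formed by these paths. It also matches their hydrogen children and their duplicate children. Two kinds of subtrees remain to be matched.

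*Case 1: the subtree below the gate.* The path $P_z$ is mapped to $P_{z\oplus\delta(z)}$, and (∗) applies.

*Case 2: $P$ ends at a port $p$ and continues into its wire.* Let $\lambda$ be the probe wired to $p$ in $G_0$. Let $\lambda'$ be the probe wired to $\theta_P(p)$ in $G_1$. By the choice of ports, $\lambda'$ is either $\lambda$ or its partner.

Lemma 7 gives a symmetry of the reader's shape that maps $\lambda$ to $\lambda'$. The length of a literal path depends only on its starting depth, so the symmetry induces an automorphism of the reader tree fixing its root. Combining it with $\theta_P$ gives an automorphism $\Theta$ of the core. This automorphism maps $P$ to $\theta_P(P)$, maps $\lambda$ to $\lambda'$, and preserves the set of all wire ends.

By (1), a continuation that has crossed this wire cannot reach the far end of a second wire by depth $D+1$, not even as a duplicate. So the two subtrees under consideration do not change, down to that depth, if every other wire is replaced by two pendant chains of $L$ carbons, one at each end. After this replacement, $\Theta$ extends to an isomorphism between the two graphs. The two subtrees are therefore isomorphic down to depth $D+1$.

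Together, these matchings form an isomorphism $T_0|_{D+1}\to T_1|_{D+1}$. ∎

*Proof of Lemma 10.* There are $O(N)$ wires and literal paths, each of length $O(N)$. All other parts have $O(N)$ atoms in total. This gives the size bound.

Delete the hydrogens of $G_\beta$, and suppress the inner atoms of wires and literal paths. Assign each track atom to the station of its variable, and each reader atom to the station of its term node. Assign the gate and its methyl groups to station $N$. Every station has $O(1)$ atoms. Order the atoms by station.

Only the following edges cross from the stations up to $i$ to the later stations:

1. one bond of the track;
2. $O(1)$ edges along each of the lists $\mathcal R_\beta,U_0,U_1$, including the edge to its parent, because stations are monotone along each list;
3. $O(1)$ wires between stations $i$ and $i+1$;
4. at most three further wires, belonging to the triple of $U_0$ that reads the row containing $c_i$.

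A cut inside a station is crossed by $O(1)$ additional edges. So this order has cutwidth $O(1)$.

Reinserting the suppressed atoms in order between the ends of their edges does not increase the cutwidth. Placing hydrogens next to their carbons adds a constant. Finally, lay out the four copies and the four chains one after another. Connecting them needs only $O(1)$ further atoms and bonds. ∎

*Proof of Theorem 3.* In $\Lambda(\beta,k)$, the tree $T_\beta$ starts at depth $1$, and the value of $k$ first becomes visible at depth $D+2$.

**Case 1: $\Psi$ is true.** By Lemmas 8 and 9, the ligand trees cut off below depth $D+2$ do not depend on $\beta$, up to isomorphism. Increasing $k$ replaces hydrogens at that depth by carbons. By (B), the ligands are ranked by $k$.

In $\mathsf{Ene}(\Psi)$, the winners $\Lambda(0,1)$ and $\Lambda(1,1)$ lie on opposite sides, which gives E. In $\mathsf{Tet}(\Psi)$, the order is $k=3,2,1,0$, which gives R.

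**Case 2: $\Psi$ is false.** By the same lemmas, $T_0|_D\not\cong T_1|_D$. The ligand trees cut off below depth $D+1$ do not depend on $k$. They do depend on $\beta$, because the other two branches of the root, the hydrogen and the chain, are the same for all ligands. By (A), one value of $\beta$ wins every comparison between ligands with different $\beta$.

In $\mathsf{Ene}(\Psi)$, the winners therefore lie on the same side, which gives Z. In $\mathsf{Tet}(\Psi)$, (B) ranks ligands with equal $\beta$ by $k$. The order is thus $3,1,2,0$ or $2,0,3,1$. Both are odd permutations of $3,2,1,0$, which gives S.

Lemma 10 supplies the size and width bounds. Lemma 6 supplies the statement about Definition 2. ∎

## B Proof of Theorem 4

The theorem is the combination of the following two lemmas.

**Lemma 11.** The ranking can be computed in time polynomial in $n$ and the number of states.

**Lemma 12.** For a fixed root $r$, there are $O(2^\mu n^2)$ states.

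*Proof of Lemma 11.* Let $P$ have depth $d$, and write $C=C(P)$. For an extension $Pw$, the set $C(Pw)$ is a component of $C-v_d$, and $\partial C(Pw)\subseteq\partial C\cup\{v_d\}$. So the states of the children can be computed from the state of $P$, and a graph search lists all states.

Describe each non-phantom node $x$ in the subtree at $P$ by a *symbol*. The symbol records the atom for which $x$ stands and whether $x$ is a duplicate. If the atom is in $C$, it also records $\ell_2(x)+d$. Phantoms have one further symbol. There are $O(n^2)$ symbols, and they have three properties.

1. The tree of symbols depends only on the state, and $P$ determines the three labels of each symbol.
2. The outcome of comparing the $k$-th labels of two symbols depends only on the state. For $k=2$, atoms of $\partial C$ have labels above $-d$, ordered according to their visits. Atoms of $C$ have labels at most $-d$, and their offsets are recorded.
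3. A symbol relative to a child determines the symbol relative to $P$. Offsets decrease by one, and $v_d$ receives offset $0$.

By induction on $|C|$, the sorted order of the children depends only on the state, once ties are broken in a fixed way. We add two trivial states, for duplicates and for phantoms. The symbol at the root of a duplicate is supplied by its parent.

Let $V_j(\sigma)$ be the word of symbols $j$ levels below a node of state $\sigma$. Its length is $\Delta^j$. Let $\Pi_j(\sigma,\sigma')$ list the distinct pairs of symbols that occupy equal positions of $V_j(\sigma)$ and $V_j(\sigma')$, in order of first occurrence. This list has $O(n^4)$ entries. To compare $W_{k,j}$ for two nodes with these states, it suffices to find the first listed pair whose $k$-th labels differ.

The list $\Pi_0$ has a single entry. For $j>0$, take the lists $\Pi_{j-1}$ of the $\Delta$ pairs of corresponding sorted children. Rename their symbols by property 3, concatenate them, and delete repeated entries. The result is $\Pi_j(\sigma,\sigma')$.

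Process the states by increasing $|C|$, with the trivial states first. For each state, sort its children using property 2 and the lists already computed. Then compute its lists, for all $j\le n$, against itself and all earlier states. Finally, compare the ligands of $r$. Every step takes polynomial time. ∎

*Proof of Lemma 12.* There are $O(n)$ choices of the last directed bond $e'=(b,b')=(v_{d-1},v_d)$. Fix one, and write $C=C(P)$. If $e'$ is a bridge, it determines the state. Otherwise let $B$ be the ring system containing $e'$.

Call the bonds between $C$ and $\partial C$ *boundary bonds*. Every boundary bond other than $e'$ lies on a cycle with $e'$, formed by a part of $P$ and a path in $C$. So all boundary bonds lie in $B$.

**Case 1: $B$ has treewidth at least three.** The path $P$ enters $B$ at the atom of $B$ nearest to $r$ and stays in $B$ from then on. This final part contains $\partial C$, so it determines the state. The symmetric difference of two paths with the same ends lies in the cycle space of $B$, whose dimension is at most $\mu$. Hence there are at most $2^\mu$ such parts.

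**Case 2: $B$ has treewidth two.** We use the following theorem of Duffin (1965): if $B$ is 2-connected and has no $K_4$ minor, then for every edge $st$, the graph obtained by deleting that edge is a two-terminal series-parallel network with terminals $s,t$. By induction on its construction, such a network has an acyclic orientation in which every simple path from $s$ to $t$ is directed. This has the following consequence.

(†) If two cycles of $B$ traverse a bond in the same direction, then they traverse all common bonds in the same direction. Starting from that bond, they also visit their common atoms in the same order.

Choose a boundary bond $e=(a',a)$ other than $e'$, with $a'\in C$ and with $a$ as early on $P$ as possible. One exists because $e'$ is not a bridge. We show that $e$ and $e'$ determine the state.

The part $Q$ of $P$ from $a$ to $b$ contains $\partial C$. Together with $e$, $e'$ and a path in $C$, it forms a cycle that traverses $e$ as $a'\to a$ and $e'$ as $b\to b'$.

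Let $f=uu'$ be a third boundary bond, with $u\in Q$ and $u'\in C$. Using parts of $Q$ and paths in $C$, we obtain two cycles
$$a'\to a\rightsquigarrow u\to u'\rightsquigarrow a'
\qquad\text{and}\qquad
b\to b'\rightsquigarrow u'\to u\rightsquigarrow b.$$
They traverse $f$ in opposite directions. By (†), a cycle that traverses $e$ as $a'\to a$ and $e'$ as $b\to b'$ cannot contain $f$.

Now let a second path give the same $e$ and $e'$, with component $C_2$ and part $Q_2$. Its cycle contains no third boundary bond of $C$. Since $Q_2$ starts outside $C$ and uses neither $e$ nor $e'$, it avoids $C$. Thus the connected set $C$ avoids $\partial C_2\subseteq Q_2$ and contains $b'\in C_2$. It follows that $C\subseteq C_2$, and by symmetry $C=C_2$. By (†), $Q$ and $Q_2$ visit $\partial C$ in the same order. So the two states coincide, and there are $O(n)$ states for this choice of $e'$.

Summing over $e'$ proves the lemma. ∎

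## C Proof of Proposition 2

An isomorphism as in the statement maps paths to paths and preserves all three labels, so it produces a tie.

For the converse, define the *piece* of $P=(v_0,\dots,v_d)$ to be $G[C(P)]$ with $v_d$ distinguished. Each bond from $C(P)$ to an atom $v_j$ with $j<d$ is kept as a dangling bond, tagged with $j$ and its order. We claim that $d$ and the labeled subtree at $P$ determine the piece up to isomorphism. We use induction on $|C(P)|$.

Duplicates are recognized by $\ell_3=0$. The duplicate children of $P$ with $\ell_2>-d$ determine the dangling bonds at $v_d$, where one is added to the count for $v_{d-1}$. By induction, the children that are not duplicates determine their own pieces.

Forget the distinguished atoms of these pieces. Each component of $C(P)-v_d$ then appears once for each of its bonds to $v_d$. That number is visible in the piece, as the number of dangling bonds tagged $d$. Dividing the multiplicity of each isomorphism type by this number recovers the multiset of components. Attaching them to $v_d$ along the bonds tagged $d$ recovers the piece of $P$, which proves the claim.

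Equal keys give isomorphic labeled subtrees, so the claim with $d=1$ yields the required isomorphism. Its existence is an isomorphism problem for colored graphs of bounded degree, which is solvable in polynomial time (Luks, 1982). ∎
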